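# Kernels of Monotonic Systems and a Short Proof of Their Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the central theorem of the theory of monotonic systems: a finite monotonic system has exactly one defining set, and this set is its largest kernel. The proof includes existence and applies to arbitrary defining sequences. It uses monotonicity once and requires no preliminary lemma. Closure of the kernels under union, the extremal properties of quasi-kernels and the correctness of the greedy algorithm are then obtained as consequences. These results are known, and the contribution is the shorter route to them.

## 1 The Problem of Extracting the Kernel and Its Known Solutions

Many problems of structural analysis ask for a part of the data whose weakest element is as strong as possible. When the strength of an element cannot grow as other elements are removed, such a part can be found by successive deletion. This was established by Mullat [7], who called the optimal parts kernels and located the largest one by means of special orderings of the data, the defining sequences. His result is the main theorem (Theorem 1) of the systematic account by Kuznecov, Muchnik and Shvartzer [3].

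The proof in [3] has two separate halves. The first assumes that a defining sequence exists and follows a competing set along it, with the help of a lemma on the successive levels of the sequence. The second constructs a defining sequence by an algorithm, which needs its own proof of correctness.

Related results have been obtained for the degeneracy of graphs [4], for layered clusters [5] and for generalized cores [1, 8]. The simplest general treatment known to us, and the closest to ours, is that of Eppstein [2, Theorem 1]. He first proves that the union of all kernels is a kernel. He then shows that deleting elements whose weight is below the optimal value leads to this union. He does not consider defining sequences.

We use the same deletion process. The fact that deletion below a threshold spares every set which meets the threshold is also old. It occurs in [3, Lemma 4 and Theorem 13], and for graphs it is folklore [6, Claim 7.18]. Our observation is that this fact, taken at the optimal value alone, suffices for the whole theorem. Up to its defining set, every defining sequence is a run of this one process, and every completed run gives a defining sequence. Neither the lemma on levels nor the lemma on unions is needed.

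Section 2 contains the definitions, the proof and a comparison with the earlier proofs. The remaining sections are applications, and the proof does not depend on them. Section 3 shows that quasi-kernels are the largest kernels of truncated systems. Section 4 treats the greedy algorithm.

## 2 Defining Sets and Kernels of Monotonic Systems

Let $W$ be a set of $N$ elements, $1\le N<\infty$. Suppose that a real weight $\pi(i,H)$ is given whenever $i\in H\subseteq W$.

*Definition:* The system $\langle W,\pi\rangle$ is *monotonic* if

$$\pi(i,L)\le \pi(i,H)\quad\text{whenever } i\in L\subseteq H\subseteq W. \tag{1}$$

For example, $\pi(i,H)$ may be the degree of a vertex $i$ in the subgraph induced by $H$. These are the $\ominus$-monotonic systems of [3], where (1) is stated, equivalently, for $|H\setminus L|=1$. The statements for $\oplus$-monotonic systems follow by replacing $\pi$ with $-\pi$.

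For nonempty $H\subseteq W$ put

$$F(H)=\min_{i\in H}\pi(i,H),\qquad \mu=\max_{\emptyset\ne H\subseteq W}F(H). \tag{2}$$

*Definition:* A *kernel* is a nonempty set $K\subseteq W$ with $F(K)=\mu$.

At least one kernel exists, since $W$ is finite. For an ordering $A=\langle\alpha_1,\dots,\alpha_N\rangle$ of $W$, write $H_k=\{\alpha_k,\dots,\alpha_N\}$.

*Definition:* The ordering $A$ is a *defining sequence* if among the sets $H_k$ there is a chain $W=\Gamma_1\supsetneq\dots\supsetneq\Gamma_p$, $p\ge1$, such that

$$\pi(\alpha_k,H_k)<F(\Gamma_{j+1})\quad\text{for } \alpha_k\in\Gamma_j\setminus\Gamma_{j+1},\ 1\le j<p, \tag{3}$$

$$F(L)\le F(\Gamma_p)\quad\text{for } \emptyset\ne L\subseteq\Gamma_p. \tag{4}$$

The last member $\Gamma_p$ of any such chain is called a *defining set*.

We can now state Theorems 1 and 2 of [3], both due to Mullat [7].

**Theorem 1** *A finite monotonic system has exactly one defining set. This set is a kernel, and it contains every kernel.*

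**Theorem 2** *In a finite monotonic system the union of two kernels is a kernel.*

**Proof of Theorem 1:** Call $i$ *light* in $H$ if $\pi(i,H)<\mu$. Call a set *reachable* if it is obtained from $W$ by zero or more steps, each deleting one light element of the current set.

(a) *A reachable set contains every kernel.* As long as the current set $H$ contains a kernel $K$, no element $i\in K$ can be deleted, because

$$\pi(i,H)\ge\pi(i,K)\ge\mu. \tag{5}$$

(b) *A defining set exists.* Starting from $W$, delete light elements until there are none. The remaining set $G$ is nonempty by (a) and has no light element, so $F(G)=\mu$. List the deleted elements in order of deletion, followed by the elements of $G$. Since $F(G)=\mu$, the chain $W\supsetneq G$ (or $W$ alone, if $G=W$) satisfies (3) and (4).

(c) *Any defining set $\Gamma_p$ is a kernel containing every kernel.* The right side of (3) is at most $\mu$, so $\Gamma_p$ is reachable. By (a) it contains every kernel, and then (4) gives $F(\Gamma_p)=\mu$. In particular, any two defining sets contain each other. ∎

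**Proof of Theorem 2:** Let $K_1,K_2$ be kernels, and restrict the system to $U=K_1\cup K_2$. The maximum of $F$ is still $\mu$. By Theorem 1 the restricted system has a kernel containing $K_1$ and $K_2$, and this kernel can only be $U$. ∎

Let us compare this with the earlier arguments. To obtain the two theorems, [3] uses four ingredients:

- a lemma stating that the values $F(\Gamma_j)$ increase;
- a two-case argument with extremal indices in two nested chains;
- an algorithm and its proof of correctness (for instance, Theorem 15 there);
- a separate estimate for the union of two kernels.

Each of the last three makes its own use of monotonicity. Here (5) replaces all three uses, and the lemma is not required.

The proof in [2] uses monotonicity first to show that the union of all kernels is optimal, and then to show that deletion spares this union. To yield Theorem 1 it would also need the links with (3) and (4) given in (b) and (c). We keep its second step and omit the first. Nothing has to replace that step, because the stopping rule in (b) already says that the final set is optimal. Nor do we have to compare two orders of deletion, as in [1], or two maximal solutions, as in [8]. The saving over [2] is modest, being one of the two main steps of an already short argument. The saving over [3] is larger.

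From now on $\langle W,\pi\rangle$ is a finite monotonic system and $G$ is its defining set.

**Corollary 1** *The set $G$ is the only reachable kernel.*

**Proof:** By (c), $G$ is a reachable kernel. Any reachable kernel contains $G$ by (a) and is contained in $G$ by Theorem 1. ∎

The proof also describes all defining sequences. Theorem 3 of [3] examines the exchange of two elements of such a sequence, leaving aside the case in which both lie outside $G$. The following criterion applies to every ordering.

**Theorem 3** *An ordering $A$ of $W$ is a defining sequence if and only if*

$$\pi(\alpha_k,H_k)<\mu\quad\text{for } 1\le k\le N-|G|. \tag{6}$$

**Proof:** Necessity follows from (3) and $\Gamma_p=G$. Conversely, if (6) holds, then $H_{N-|G|+1}$ is reachable and has $|G|$ elements. By (a) it equals $G$, and the chain used in (b) satisfies (3) and (4). ∎

## 3 Properties of Quasi-Kernels

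The sets $\Gamma_j$ preceding $G$ are called *quasi-kernels* in [3], where their extremal properties receive separate proofs. In this section we deduce those properties from Section 2.

For a real number $t\le\mu$, consider the *truncated system* with weights $\min\{\pi(i,H),t\}$. It is monotonic, and its set function $\min\{F(H),t\}$ has maximum $t$. Its kernels are therefore exactly the nonempty sets with $F(H)\ge t$. By Theorem 2 these sets are closed under union, which gives Theorem 8 of [3]. By Theorem 1 the defining set $G_t$ of the truncated system satisfies

$$F(G_t)\ge t,\qquad F(H)\ge t\ \Longrightarrow\ H\subseteq G_t. \tag{7}$$

Thus $G_t$ is the core at level $t$ in the sense of [1].

Given a defining sequence with its chain, put $\epsilon_j=F(\Gamma_j)$ for $1\le j\le p$, and set $\epsilon_0=-\infty$, $\Gamma_{p+1}=\emptyset$.

*Definition:* The sequence with this chain is *maximal* if

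$$\pi(\alpha_k,H_k)\le\epsilon_j\quad\text{for } \alpha_k\in\Gamma_j\setminus\Gamma_{j+1},\ 1\le j\le p. \tag{8}$$

Only at this point do we need the lemma on levels [3, Lemma 1]. We include its proof.

**Lemma 1** *For the chain of any defining sequence, $\epsilon_1<\dots<\epsilon_p=\mu$.*

**Proof:** If $j<p$ and $\Gamma_j=H_k$, then $\alpha_k\in\Gamma_j\setminus\Gamma_{j+1}$, so $\epsilon_j\le\pi(\alpha_k,H_k)<\epsilon_{j+1}$ by (3). Theorem 1 gives $\epsilon_p=\mu$. ∎

**Theorem 4** *For the chain of any defining sequence and any $1\le j\le p$, we have $\Gamma_j=G_t$ for $t=\epsilon_j$. If (8) holds, then $\Gamma_j=G_t$ for every $t$ with $\epsilon_{j-1}<t\le\epsilon_j$.*

**Proof:** Let $\alpha_k\notin\Gamma_j$, so that $\alpha_k\in\Gamma_s\setminus\Gamma_{s+1}$ for some $s<j$. In the first case, (3) and Lemma 1 give $\pi(\alpha_k,H_k)<\epsilon_{s+1}\le t$. In the second, (8) and Lemma 1 give $\pi(\alpha_k,H_k)\le\epsilon_s<t$.

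In both cases $\Gamma_j$ is reachable in the system truncated at $t$. It is a kernel of that system, since $F(\Gamma_j)\ge t$. Corollary 1 now gives $\Gamma_j=G_t$. ∎

The next statement contains Theorems 6 and 9 of [3].

**Corollary 2** *Let $\Gamma_1,\dots,\Gamma_p$ be the chain of a defining sequence, let $1\le j\le p$, and let $H\subseteq W$ be nonempty.*

1. *If $H\not\subseteq\Gamma_j$, then $F(H)<F(\Gamma_j)$.*
2. *If (8) holds and $H\not\subseteq\Gamma_{j+1}$, then $F(H)\le F(\Gamma_j)$.*
3. *If (8) holds, the chain consists of the distinct sets $G_t$, $t\le\mu$. Hence it is the same for all maximal defining sequences.*

**Proof:** The first statement is (7) with $t=\epsilon_j$.

For the second, suppose that $F(H)>\epsilon_j$. Then $j<p$, since $\epsilon_p=\mu$. Taking $t=\min\{F(H),\epsilon_{j+1}\}$, we obtain $H\subseteq G_t=\Gamma_{j+1}$ from (7) and Theorem 4.

The third follows from Theorem 4, because the intervals $(\epsilon_{j-1},\epsilon_j]$ partition $(-\infty,\mu]$. ∎

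## 4 An Algorithm for Constructing Defining Sequences

Step (b) uses the number $\mu$. This is harmless in a proof of existence, but a computation has to proceed without knowing $\mu$. The decremental greedy algorithm of Eppstein [2] uses the best value found so far.

*Algorithm.* Put $H_1=W$. For $k=1,\dots,N$, compute $\delta_k=\max\{F(H_1),\dots,F(H_k)\}$, choose any $\alpha_k\in H_k$ with

$$\pi(\alpha_k,H_k)\le\delta_k, \tag{9}$$

and put $H_{k+1}=H_k\setminus\{\alpha_k\}$. Let $\Gamma_1=W$, and let $\Gamma_2,\dots,\Gamma_p$ be, in order, the sets $H_k$ with $2\le k\le N$ and $\delta_k>\delta_{k-1}$.

An element of least weight always satisfies (9). Choosing one at every step gives algorithm $A3$ of [3], which for vertex degrees is the procedure of Matula and Beck [4]. At most $N(N+1)/2$ values of $\pi$ are needed.

**Theorem 5** *In a finite monotonic system, every run of the algorithm produces a maximal defining sequence with chain $\Gamma_1,\dots,\Gamma_p$. In particular, $\Gamma_p$ is the largest kernel.*

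**Proof:** By construction the values $F(\Gamma_j)$ strictly increase, and $\delta_k=F(\Gamma_j)$ whenever $\alpha_k\in\Gamma_j\setminus\Gamma_{j+1}$. Hence (9) gives both (8) and (3).

If $\delta_N<\mu$, then by (9) every element was light when it was deleted. The empty set would then be reachable, contrary to (a). Thus $F(\Gamma_p)=\delta_N=\mu$, which gives (4). The last statement follows from Theorem 1. ∎
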